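# Sharp Exponents for Training Time and Uploaded Bits in Federated Spectrum Access over Reciprocal Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning is used in dynamic spectrum access (DSA) to approach centralized throughput while users upload only quantized messages. We determine, up to logarithmic factors, the worst-case cost of approaching the globally optimal throughput when the cross gains among $N$ users are unknown. We assume that each user receives and causes bounded total interference, and that its $j$th strongest interferer has gain $O(j^{-\alpha/2})$, where $\alpha\ge2$ plays the role of the path-loss exponent. Direct gains and fading laws are known, and training may use both directions of a reciprocal channel. Then $\tilde O(\varepsilon^{-2\alpha/(\alpha-1)})$ slots and $\tilde O(\varepsilon^{-2/(\alpha-1)})$ uploaded bits per user suffice to predict the average throughput of every channel allocation within $\varepsilon$. The number of users enters only through logarithms. Both exponents are optimal, even for finding one $\varepsilon$-optimal allocation with unlimited interaction. The lower bounds hold in planar networks with known positions, bounded shadowing, and Gaussian measurement noise. In such networks, training without adaptive uplink slots is polynomially slower. Computation and messages from the server are not counted.**

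***Index Terms*—Federated learning (FL), dynamic spectrum access (DSA), quantization, channel reciprocity, sample complexity, communication complexity.**

## I. Introduction

In the Citizens Broadband Radio Service, a Spectrum Access System (SAS) grants channels to general-access users but does not protect them from one another. The best assignment of $N$ users depends on $N(N-1)$ cross gains that nobody knows in advance, which has motivated learning-based DSA [2]. Chang, Song, Doan, and Liu [1] proposed Fed-MADRL, in which users keep their measurements and upload randomly quantized policies. Assuming unbiased local gradients, they bounded the smallest expected squared gradient norm over $K$ rounds by $O(K^{-1/4})$. Their simulations showed throughput close to that of centralized training. Recent work continues to develop federated spectrum management [3], [4] and cooperative learning with few communication rounds [5].

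A small gradient does not say how much throughput is being lost. The question behind [1] is therefore still to be answered: how many training slots, and how many uploaded bits, are needed to come within $\varepsilon$ of the best possible throughput?

The difficulty lies in the weak interferers. In a planar network with path-loss exponent $\alpha>2$, those beyond the $k$ strongest can contribute interference of order $k^{1-\alpha/2}$. Neglecting them requires $k\approx\varepsilon^{-2/(\alpha-2)}$, and resolving that many gains in noise takes about $k^\alpha$ slots. At the exponent $\alpha=2.27$ used in [1], this means roughly $\varepsilon^{-7.4}$ reported gains per user and $\varepsilon^{-16.8}$ slots. A faster method must learn the joint effect of gains that it cannot detect individually.

The closest statistical results concern interference graphs. Yang, Draper, and Nowak [6] showed that a conflict graph of degree $d$ takes $\Theta(d^2\log N)$ passive observations to learn. Bandit methods for unknown interference assume sparse neighborhoods [7], [8] or infer the graph itself [9]. Cut sparsifiers [10] and structured matrix approximations [11], [12] can be computed from few linear measurements, but those measurements are exact. On the communication side, a sketch that preserves every cut needs $\Omega(N/\varepsilon^2)$ bits [13]. That bound does not cover an interactive search for one good solution.

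This paper makes three contributions, under the assumptions in Section V.

1) We give a federated algorithm that learns the throughput of all allocations within $\varepsilon$, using $\tilde O(\varepsilon^{-2\alpha/(\alpha-1)})$ slots and $\tilde O(\varepsilon^{-2/(\alpha-1)})$ bits per user. It needs no locations. The case $\alpha=2$ covers every gain matrix with bounded row and column sums.

2) We prove that neither exponent can be improved, even if the other resource is unlimited and only one good allocation is wanted.

3) We prove that, with noisy measurements, adaptive use of the uplink is necessary for this rate. The model of [1] trains on the downlink only.

Several ingredients are borrowed. Repeatedly correcting a model along a direction where it errs goes back to weak regularity [14], and we use its multiplicative form [15], [16]. We find such directions with a variant of the noisy power method [17], run over the air as in reciprocity-based beamforming [18]. The final certificate is a diagonal scaling of the kind associated with Grothendieck's inequality [19]. The new step in the algorithm is a gain control that respects the power limit without hiding a model error. The lower bound combines probabilistically checkable proofs with set disjointness, a pairing used differently in [20], and realizes the resulting constraints through weak interference.

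Sections II and III give the model and the problem. Section IV describes the algorithm, Section V states its guarantee, and Section VI gives the lower bounds. Section VII concludes, and the proofs are in the appendices. Table I collects the main symbols.

TABLE I: List of notations

| Notation | Definition |
|---|---|
| $N,\ M$ | Numbers of users and channels |
| $A,\ \hat A$ | Mean cross gains and their estimate |
| $F_A(a,w)$ | Average throughput of allocation $a$ with weights $w$ |
| $T,\ b$ | Training slots and uploaded bits per user |
| $G,\ \alpha,\ \kappa$ | Interference bound, decay exponent, tail constant |
| $Q,\ \sigma$ | Random quantizer and its step size |
| $\rho_{t,i}$ | Attenuation of node $i$ at step $t$ |

## II. System Model

There are $N\ge2$ users and $M$ channels. As in [1], a user consists of a base station (BS) and a user equipment (UE). Powers are measured in units of the noise power, and logarithms are natural.

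Let $s_n$ be the mean direct SNR of user $n$ divided by its SNR gap. Let $A_{nz}\ge0$ be the mean power that UE $n$ receives from BS $z$, with $A_{nn}=0$. These quantities are fixed and common to all channels. In each slot, link $(n,z)$ is multiplied by a fading variable $H_{nz}\ge0$ of mean one.

An allocation is a vector $a\in\{0,1,\dots,M\}^N$, where $a_n=0$ means that user $n$ is silent. An active user sees interference

$$I_n(a)=\sum_{z:\,a_z=a_n}A_{nz}H_{nz}.\tag{1}$$

For weights $w_{n,m}\in[0,1]$, the average throughput is

$$F_A(a,w)=\frac1N\sum_{n:\,a_n\ne0}w_{n,a_n}\,\mathbb E\log\left(1+\frac{s_nH_{nn}}{1+\max\{I_n(a),0\}}\right).\tag{2}$$

The maximum in (2) only serves to define $F$ for estimates with negative entries. If $w_{n,m}$ is the probability that channel $m$ is free of higher-tier users, then (2) is the expected joint reward of [1], up to units.

In a *training slot*, the SAS picks a free channel, a set $S$ of users, and a direction. Each user $n\in S$ obtains one reading:

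$$Y_n=\sum_{z\in S}A_{nz}H_{nz}+\zeta_n\ \ \text{(downlink)},\qquad Y_n=\sum_{z\in S}A_{zn}H_{zn}+\zeta_n\ \ \text{(uplink)}.\tag{3}$$

Here $\zeta_n$ is a zero-mean measurement error. Silent users observe nothing. A receiver that knows its instantaneous direct gain can convert its Shannon rate into such a reading. The uplink expression is time-division reciprocity: the UEs transmit and the BSs listen. The matrix $A$ itself need not be symmetric.

## III. Problem Formulation

A *$(T,b)$-scheme* is a randomized interactive protocol with at most $T$ training slots, in which each user uploads at most $b$ bits in total when polled by the SAS. Readings stay with the users who take them.

The SAS grants every transmission, so each slot is determined by its random coins and the bits it has received. An access request that depends on a user's data thus counts as an upload. Messages from the SAS are free, as is computation. Everyone knows $N$, the $s_n$, the fading laws, and the constants $G,\alpha,\kappa$ of Section V.

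At the end, the SAS outputs an allocation $\hat a$. The scheme is *$\varepsilon$-accurate* on a class of networks if, for each network in the class, with probability at least $0.9$,

$$F_A(\hat a,w)\ge\max_aF_A(a,w)-\varepsilon.\tag{4}$$

This benchmark also covers dynamic policies. Suppose channel availability is exogenous and $w$ holds its conditional probabilities given the past. A controller that knows $A$ and the whole past, but not the current fading or availability, earns at most $\max_aF_A(a,w)$ in expectation.

We write $\|\cdot\|$ for the Euclidean and operator norms. Model error is measured by

$$\|X\|_\square=\max\{y^\top Xx:\ \|x\|_\infty\le1,\ \|y\|_\infty\le1\}.$$

## IV. Federated Training Algorithm for DSA

Regard the UEs and BSs as $d=2N$ nodes, with UE $n$ at index $n$ and BS $z$ at index $N+z$. Put

$$B=\frac1G\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.$$

An estimate $\hat A$ defines $\hat B$ in the same way. The error $E=B-\hat B$ is symmetric.

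### A. Probes and Strong Interferers

To estimate $Au/G$ for $u\in[-1,1]^N$, the SAS independently draws a fair bit $\lambda_n$ and a sign $\chi_n$ of mean $u_n$ for each user. It then schedules two downlink slots, labeled $+$ and $-$. Users with $\lambda_n=1$ are active in both. Every other user is active only in slot $\chi_n$.

User $n$ forms $4\lambda_n(Y_n^+-Y_n^-)/G$. Given the coins, its mean is

$$\frac4G\,\lambda_n\sum_zA_{nz}(1-\lambda_z)\chi_z,\tag{5}$$

which has expectation $(Au)_n/G$. Two uplink slots with fresh coins do the same for $A^\top$. Four slots therefore give a *probe* $P(x)$ of mean $Bx$, for any $x\in[-1,1]^d$ known to the SAS. Only node $i$ sees coordinate $i$ of the probe.

Training starts with $J_0$ probes at independent uniform sign vectors $x$. User $n$ averages $P(x)_nx_{N+z}$ to estimate $A_{nz}/G$ for each $z\neq n$. It uploads the estimates that are at least $2\tau$, rounded to the nearest multiple of $\tau$, with their indices. After multiplication by $G$, these form a sparse matrix $\tilde A$.

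### B. The Echo Test

To expose the remaining error, the nodes repeatedly feed back what the model fails to predict. Let $Q$ be unbiased random rounding to the fixed grid $\sigma\mathbb Z$, as in [1], [21]. Given attenuations $\rho_{s,i}>0$, put $D_s=\operatorname{diag}(1/\rho_{s,i})$. Let the $\omega_s$ be independent uniform sign vectors.

A *run of length $t$* starts from $x_0=\sigma\omega_0$ and computes

$$z_s=\bar P(x_{s-1})-\hat Bx_{s-1}=Ex_{s-1}+\xi_s,\qquad 1\le s\le t,\tag{6}$$

$$x_s=Q\big(\operatorname{clip}(D_sz_s)\big)+\sigma\omega_s,\qquad 1\le s<t.\tag{7}$$

Here $\bar P$ averages $J$ probes, $\xi_s$ is its error, and clip truncates each coordinate to $[-\frac12,\frac12]$. Each node uploads its coordinate of $x_s$, and the SAS returns the corresponding coordinate of $\hat Bx_s$.

A large eigenvalue of $E$ amplifies the dither exponentially, even if all entries of $E$ are far below the noise. Some nodes will saturate long before others hear anything, so loud nodes must be attenuated. We let attenuations only increase with $s$, and we set them from earlier, independent runs. Either the total attenuation stays small, which certifies the model, or the loud nodes identify a correction.

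**Algorithm 1** Federated echo training.

1. Obtain $\tilde A$. Let $\pi$ be the uniform distribution on triples $(n,z,\pm)$ with $n\ne z$.
2. Repeat the following steps for at most $K$ rounds.
   - (a) Set $\hat A_{nz}=\tilde A_{nz}+\mu GN(\pi_{n,z,+}-\pi_{n,z,-})$ for $n\ne z$, and $\hat A_{nn}=0$. Set $\rho_{0,i}=\delta$ for all $i$.
   - (b) For stages $t=1,\dots,L$, perform $m$ independent runs of length $t$, and set
   $$\rho_{t,i}=\max\Big\{\rho_{t-1,i},\ \frac4\sigma\max_{\text{runs}}|z_{t,i}|\Big\}.$$
   - (c) Node $i$ uploads $e_i=\lceil\log_2(\rho_{L,i}/\delta)\rceil$. If $e_i>0$, it also names a stage $t$ and a run that attained $\rho_{L,i}$, and uploads the sign of that run's $z_{t,i}$.
   - (d) If $\sum_i2^{e_i}\le3d$, return $\hat A$.
   - (e) Let row $i$ of $U$ be $\operatorname{sign}(z_{t,i})x_{t-1}^\top$ from the named run, or zero if $e_i=0$. Put $g_{n,z,\pm}=\pm(U_{n,N+z}+U_{N+z,n})/2$. Multiply $\pi$ entrywise by $e^{\gamma g}$ and normalize.

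The algorithm declares failure if it exceeds its budget of rounds or bits.

## V. Convergence Analysis

We use two assumptions.

**Assumption 1.** *For some $G\ge1$ and $\alpha\ge2$, every row and column of $A$ sums to at most $G$, and the $j$th largest entry of every row is at most $Gj^{-\alpha/2}$.*

For $\alpha=2$, the second condition follows from the first. For $\alpha>2$, both hold in planar networks of bounded density whose gains are at most a constant times $\min\{1,\mathrm{dist}^{-\alpha}\}$.

**Assumption 2.** *The fading variables and measurement errors are mutually independent across links, users, and slots. For some $\kappa\ge2$, they satisfy $\mathbb Ee^{H_{nz}/\kappa}\le2$ and $\mathbb Ee^{|\zeta_n|/\kappa}\le2$.*

This covers Rayleigh, Rician, and unfaded links, with Gaussian or zero measurement error.

Below, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $\kappa$, and $C_0$ is a sufficiently large such constant. Let $c_2=6$, and $c_\alpha=5+2/(\alpha-2)$ for $\alpha>2$. With $\ell=\log(NG/\varepsilon)$, the parameters are

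$$\delta=\frac{\varepsilon}{12(1+2\kappa)G},\qquad k=\lceil\delta^{-2/(\alpha-1)}\rceil,\qquad \tau=k^{-\alpha/2},\qquad \mu=c_\alpha k^{1-\alpha/2},$$

$$\sigma=\frac1{2\lceil\sqrt{C_0\ell}\,\rceil},\qquad m=\lceil C_0\ell\rceil,\qquad J_0=\Big\lceil\frac{C_0\ell}{\tau^2}\Big\rceil,\qquad J=\Big\lceil\frac{C_0\ell}{\sigma^2\delta^2}\Big\rceil,$$

$$L=\lceil\log_2(3d)\rceil,\qquad \gamma=\frac{\sigma\delta}{8\mu},\qquad K=\Big\lfloor\frac{2\log(2N^2)}{\gamma^2}\Big\rfloor+1.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/2$. Algorithm 1 uses*

$$T\le C\,(G/\varepsilon)^{\frac{2\alpha}{\alpha-1}}\,\ell^7\ \text{ slots},\qquad b\le C\,(G/\varepsilon)^{\frac2{\alpha-1}}\,\ell^6\ \text{ bits per user}.$$

*With probability at least $0.99$, it returns $\hat A$ such that*

$$|F_{\hat A}(a,w)-F_A(a,w)|\le\varepsilon/2$$

*simultaneously for all $M$, all allocations $a$, and all weights $w$. In particular, maximizing $F_{\hat A}$ gives an $\varepsilon$-accurate scheme.*

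*Proof.* See Appendix A. □

**Remark 1.** *One training phase serves all later availability probabilities and user priorities. Constructing $\hat A$ takes polynomially many arithmetic operations. We do not claim that $F_{\hat A}$ can be maximized efficiently. An offline optimizer with additive error $\varepsilon'$ gives total error $\varepsilon+\varepsilon'$.*

## VI. Performance Limits

### A. Test Networks

The lower bounds use a restricted class. A *test network* has one channel, weights $w\equiv1$, no fading, standard Gaussian measurement errors, and $s_n=8$. Its users sit at points of a planar square grid of spacing at least one, with at most $c_0$ users per point. For $n\ne z$, the gain $A_{nz}$ lies between $1/2$ and $3/2$ times $8\min\{1,\mathrm{dist}(n,z)^{-\alpha}\}$. Assumption 1 holds with $G=G_0$.

Here $c_0$ and $G_0$ are sufficiently large constants depending only on $\alpha$. The scheme is told all positions, so only the shadowing is unknown.

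### B. Results

**Theorem 2.** *Fix $\alpha\ge2$, and let $\varepsilon$ be sufficiently small. Every $(T,b)$-scheme that is $\varepsilon$-accurate on the test networks with at most $\varepsilon^{-2/(\alpha-1)}$ users satisfies*

$$T\ge\frac{\varepsilon^{-\frac{2\alpha}{\alpha-1}}}{\log^C(1/\varepsilon)},\qquad b\ge\frac{\varepsilon^{-\frac2{\alpha-1}}}{\log^C(1/\varepsilon)}.$$

*The first bound holds even if the SAS sees all readings. The second holds even if $T$ is unlimited and every user knows its own row and column of $A$ exactly.*

*Proof.* See Appendix B. □

**Remark 2.** *Fix $G\ge G_0$ and allow networks of the size used in Theorem 2. Up to logarithmic factors, Theorems 1 and 2 show that the best worst-case throughput gap is*

$$\varepsilon\ \approx\ T^{-\frac{\alpha-1}{2\alpha}}+b^{-\frac{\alpha-1}2}.$$

*Thus about $T^{1/\alpha}$ bits per user are necessary and sufficient to match, in the worst case, a server that sees all $T$ slots of raw data.*

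**Theorem 3.** *Fix $\alpha\ge2$, let $N$ be a sufficiently large multiple of four, and put $\varepsilon=N^{1-\alpha/2}(\log N)^{-\alpha-4}$. Suppose a scheme is $\varepsilon$-accurate on the $N$-user test networks, and that the sets used in its uplink slots, if there are any, are chosen before training. Then $T\ge N^{\alpha-1}$, even if the SAS sees all readings.*

*Proof.* See Appendix C. □

**Remark 3.** *Theorem 3 covers downlink-only training and centralized training on a data set collected nonadaptively. For $\alpha=2$, these need $N$ slots at an accuracy where Algorithm 1 needs only polylogarithmically many. For $\alpha>2$, they need $\tilde\Omega(\varepsilon^{-(2\alpha-2)/(\alpha-2)})$ slots, which is a strictly larger exponent than in Theorem 1. Table II compares the exponents.*

TABLE II: Worst-case costs at $\alpha=2.27$, without logarithmic factors

| Method | Slots | Bits per user |
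|---|---|---|
| Strong gains only (guarantee from Section IV-A) | $\varepsilon^{-16.8}$ | $\varepsilon^{-7.4}$ |
| No adaptive uplink (lower bounds) | $\varepsilon^{-9.4}$ | $\varepsilon^{-1.57}$ |
| Algorithm 1 (optimal exponents) | $\varepsilon^{-3.57}$ | $\varepsilon^{-1.57}$ |

## VII. Conclusion

We have found the exponents that govern training time and uploaded bits when federated DSA is measured against the globally optimal allocation. Adaptive feedback over a reciprocal channel reveals the joint effect of interferers too weak to detect individually, and a fixed random quantizer suffices to report it.

The results are asymptotic, and the logarithmic factors are large. The algorithm relies on static mean gains, known fading laws, and exact reciprocity of the mean gains. The lower bounds rely on unknown shadowing. Imperfect reciprocity and the optimal dependence on $G$ remain open.

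## Appendix A
## Proof of Theorem 1

We use standard concentration inequalities; see, for example, [22].

### A. Probes and the Initial Estimate

**Lemma 1.** *For $x\in[-1,1]^d$ and $\|y\|\le c$, we have $\mathbb E\exp\langle y,P(x)-Bx\rangle\le\exp(C\|y\|^2)$.*

*Proof.* The two directions are independent and alike, so consider the downlink. Given the coins, the deviation from the conditional mean is a linear combination of the independent centered variables $H_{nz}-1$ and $\zeta_n$ of two slots. The nonzero coefficients are $\pm4y_nA_{nz}/G$ and $\pm4y_n/G$, and their squares sum to at most $64\|y\|^2$. Assumption 2 bounds the moment generating function of this part as required.

By (5), changing the coins of user $n$ changes the conditional mean by at most $4|y_n|+8(A^\top|y|)_n/G$. The row and column bounds give $\|A\|\le G$, so the squares of these differences sum to at most $C\|y\|^2$. The bounded-differences bound on the moment generating function completes the proof. □

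Averaging $J$ probes gives, conditionally on the past,

$$\mathbb E\,e^{\langle y,\xi_s\rangle}\le e^{C\|y\|^2/J}\qquad(\|y\|\le cJ).\tag{8}$$

The variable $P(x)_nx_{N+z}$ in the initial phase has mean $A_{nz}/G$ and sub-exponential norm at most $C$. By Bernstein's inequality, each average is within $\tau$ of its mean, except with probability $2e^{-cC_0\ell}$.

Suppose all these averages are accurate. A retained entry of $A/G$ is then at least $\tau$, so each row retains at most $k$ entries, each with error at most $2\tau$. A discarded entry is below $3\tau$. The entries beyond the $k$ largest sum to at most $1$ if $\alpha=2$, and to at most $2k^{1-\alpha/2}/(\alpha-2)$ otherwise. Hence

$$\sum_{n,z}|A_{nz}-\tilde A_{nz}|\le\mu GN.\tag{9}$$

### B. From Matrix Error to Throughput Error

**Lemma 2.** *For all $M,a,w$, we have $|F_A(a,w)-F_{\hat A}(a,w)|\le(1+2\kappa)\|A-\hat A\|_\square/N$.*

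*Proof.* Let $X=A-\hat A$ have rows $X_n$. The logarithm in (2) is 1-Lipschitz in $I_n$, and $\operatorname{Var}H_{nz}\le2\kappa^2$. Therefore

$$N|F_A-F_{\hat A}|\le\sum_{n:\,a_n\ne0}\Big|\sum_{z:\,a_z=a_n}X_{nz}\Big|+\sqrt2\,\kappa\sum_n\|X_n\|.$$

Give each channel an independent random sign. Let $x_z$ be the sign of channel $a_z$, or zero if $z$ is silent. The inner sum equals $\mathbb E[x_n(Xx)_n]$, so the first term is at most $\mathbb E\|Xx\|_1\le\|X\|_\square$.

For a uniform sign vector $\omega$, Khintchine's inequality gives $\sum_n\|X_n\|\le\sqrt2\,\mathbb E\|X\omega\|_1\le\sqrt2\|X\|_\square$. □

### C. Monotone Attenuation Preserves Growth

For $0\le s<t$, let $\Phi_{t,s}=ED_{t-1}E\cdots D_{s+1}E$, with $t-s$ factors $E$.

**Lemma 3.** *If $E$ is symmetric and $D_0\succeq D_1\succeq\dots\succeq D_L\succ0$, then*

$$\|D_L^{1/2}ED_L^{1/2}\|^L\le\|D_L^{1/2}\Phi_{L,0}D_0^{1/2}\|.$$

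*Proof.* Let $y$ be a unit eigenvector of $D_L^{1/2}ED_L^{1/2}$ whose eigenvalue has the largest modulus $\Lambda$. We may assume $\Lambda>0$. Define

$$u_L=D_L^{-1/2}y,\qquad u_{t-1}=ED_tu_t,\qquad p_t=\|D_t^{1/2}u_t\|.$$

Then $p_L=1$, and $p_{L-1}\ge\Lambda$ because $D_{L-1}\succeq D_L$. For $1\le t<L$, symmetry, Cauchy–Schwarz, and $D_{t+1}\preceq D_{t-1}$ give

$$p_t^2=\langle D_tu_t,ED_{t+1}u_{t+1}\rangle=\langle u_{t-1},D_{t+1}u_{t+1}\rangle\le p_{t-1}p_{t+1}.$$

By downward induction, every ratio $p_{t-1}/p_t$ is at least $\Lambda$. Hence $\Lambda^L\le p_0=\|D_0^{1/2}\Phi_{L,0}^\top D_L^{1/2}y\|$. □

### D. Analysis of the Runs

Consider an idealized algorithm with no bit budget and no clipping in (7), in which $\xi_s=0$ whenever $x_{s-1}\notin[-1,1]^d$. It agrees with the real algorithm until a value is clipped or a budget is exceeded. We show that, with high probability, neither happens.

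Fix a round and a stage $t$, and condition on everything before that stage. Then $E,D_1,\dots,D_{t-1}$ are fixed. In one run, put $\eta_0=x_0$ and $\eta_s=x_s-D_sEx_{s-1}$.

For $s\ge1$, the vector $\eta_s$ is the sum of $D_s\xi_s$, an unbiased rounding error, and the independent dither $\sigma\omega_s$. The $\eta_s$ are therefore martingale differences with conditional covariance at least $\sigma^2I$. Since $\|D_s\|\le1/\delta$, (8) and Hoeffding's lemma give, for $\|y\|\le\sigma^{-2}$,

$$\mathbb E[e^{\langle y,\eta_s\rangle}\mid\text{past}]\le\exp\Big(\Big(\frac C{J\delta^2}+\frac{\sigma^2}8+\frac{\sigma^2}2\Big)\|y\|^2\Big)\le e^{\sigma^2\|y\|^2}.$$

For $s\le t$, we have $Ex_{s-1}=\sum_{j<s}\Phi_{s,j}\eta_j$. Let $v_{s,i}^2$ be the sum over $j<s$ of the squared norm of row $i$ of $\Phi_{s,j}$. This number is the same in all stages $t\ge s$ of the round.

If $v_{s,i}=0$, then $(Ex_{s-1})_i=0$. Otherwise, $X=(Ex_{s-1})_i/(\sigma v_{s,i})$ satisfies

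$$\mathbb EX^2\ge1,\qquad \mathbb Ee^{hX}\le e^{h^2}\quad(|h|\le1/\sigma).$$

In particular, $\mathbb EX^4\le24\,\mathbb E\cosh X\le24e$. The Paley–Zygmund and Chernoff inequalities give

$$\Pr\big(|X|\ge\tfrac12\big)\ge\tfrac1{120},\qquad \Pr\big(|X|>\tfrac1{4\sigma}\big)\le2e^{-1/(64\sigma^2)}.$$

These bounds and (8) show that each instance of the following statements fails with probability at most $2e^{-cC_0\ell}$:

1. $|\xi_{s,i}|\le\sigma\delta/8$, for a given run, step, and node.
2. $|(Ex_{s-1})_i|\le v_{s,i}/4$, for a given run, step, and node.
3. For a given node, some run of stage $t$ has $|(Ex_{t-1})_i|\ge\sigma v_{t,i}/2$.

Including the initial averages, there are at most $3KL^2md+N^2\le CC_0^2e^{7\ell}$ instances. For large $C_0$, all hold with probability at least $0.99$. Assume this from now on.

Statements 1 and 3 give

$$\rho_{t,i}\ge\max\{\delta,\ 2v_{t,i}-\delta/2\}\ge v_{t,i}.\tag{10}$$

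For $s<t$, statements 1 and 2 then give $|z_{s,i}|/\rho_{s,i}\le1/4+\sigma/8<1/2$. No value is ever clipped.

### E. Stopping and Progress

Suppose the algorithm stops in step (d). Then $\sum_i\rho_{L,i}\le3\delta d$. By (10) and $D_0=I/\delta$,

$$\|D_L^{1/2}\Phi_{L,0}D_0^{1/2}\|_F^2\le\sum_i\frac{v_{L,i}^2}{\delta\rho_{L,i}}\le3d.$$

Lemma 3 and the choice of $L$ imply $\|D_L^{1/2}ED_L^{1/2}\|\le2$. For $x,y\in[-1,1]^d$, it follows that

$$y^\top Ex\le2\|D_L^{-1/2}x\|\,\|D_L^{-1/2}y\|\le6\delta d.$$

Taking $x=y$ and using the block form of $E$ gives $\|A-\hat A\|_\square\le6\delta GN$. Lemma 2 now gives the claimed error $\varepsilon/2$.

Suppose instead that the algorithm continues. Then $\sum_{i:e_i>0}2^{e_i}>2d$, so $\sum_{i:e_i>0}\rho_{L,i}>\delta d$. For each such node, statement 1 gives

$$\sum_jE_{ij}U_{ij}\ge\frac{\sigma\rho_{L,i}}4-\frac{\sigma\delta}8\ge\frac{\sigma\rho_{L,i}}8.$$

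Thus $\langle E,U\rangle\ge\sigma\delta d/8$.

By (9), there is a distribution $\pi^*$ with $A_{nz}-\tilde A_{nz}=\mu GN(\pi^*_{n,z,+}-\pi^*_{n,z,-})$; any unused mass is split equally between the two signs. Since $\langle E,U\rangle=\mu d\langle\pi^*-\pi,g\rangle$, we obtain $\langle\pi^*-\pi,g\rangle\ge\gamma$.

The entries of $g$ lie in $[-1,1]$. By Hoeffding's lemma, the update decreases $\mathrm{KL}(\pi^*\|\pi)$ by

$$\gamma\langle\pi^*,g\rangle-\log\langle\pi,e^{\gamma g}\rangle\ge\gamma\langle\pi^*-\pi,g\rangle-\frac{\gamma^2}2\ge\frac{\gamma^2}2.$$

This divergence is nonnegative and is initially at most $\log(2N^2)$. The algorithm therefore stops within $K$ rounds.

It remains to count resources. Since $\delta^{-2}\le k^{\alpha-1}$, we have $K\le Ck\ell^2$. The number of slots is at most

$$4J_0+4KL^2mJ\le C(k^\alpha\ell+k\delta^{-2}\ell^7).$$

The initial upload takes $O(k\ell)$ bits per user. Each coordinate of $x_s$ takes $O(\log(1/\sigma))$ bits. Step (c) takes $O(\ell)$ bits, because $|z_{t,i}|\le2\mu N+1$. The total is $O(k\ell^6)$ bits per user. Substituting $k$ and $\delta$ proves the theorem. □

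## Appendix B
## Proof of Theorem 2

Symbols introduced in this appendix are independent of the algorithm's parameters. We identify an allocation with its active set $S$, whose sum rate is $NF_A(S)$. The notation $\tilde O$ hides powers of $\log D$, where $D$ is a large power of two.

### A. Quoted Results

**Fact 1** [23]. *There is $\gamma\in(0,1)$ such that, for all large $D$, some systematic code $\mathrm{Enc}:\{0,1\}^k\to\{\pm1\}^D$ has $k\ge\gamma D$, distance at least $\gamma D$, and an encoding circuit of size $O(D)$.*

**Fact 2** (short proofs of proximity [24]–[26]). *For every $\delta>0$ there are $q$ and $C$ with the following property. Every Boolean circuit of sufficiently large size $s$ has a list of between $s$ and $s\log^Cs$ constraints, each on at most $q$ of its input bits and some auxiliary bits. Every accepted input extends to an assignment satisfying all constraints. If an assignment violates fewer than half of them, its input differs from an accepted input in at most a $\delta$ fraction of positions.*

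**Fact 3** ([27], with the Gaussian bounds in [22]). *For $0<\beta<1/2$ and $R=\lceil CP\beta^{-3}\rceil$, there is an $R\times P$ matrix $\Gamma$ with*

$$(1-\beta)R\|u\|\le\|\Gamma u\|_1\le R\|u\|\quad\text{for all }u,$$

*with $\|\Gamma\|\le C\sqrt R$, and with entries at most $C\sqrt{\log R}$ in modulus. A rescaled Gaussian matrix has these properties with positive probability.*

**Fact 4** [28]. *There is a distribution on pairs of $p$-bit strings with the following property. If a randomized two-party protocol decides whether the strings share a 1, with error at most $1/5$ on every input, then its transcript has mutual information $\Omega(p)$ with the input. Public coins count as part of the transcript.*

### B. Realizing a Quadratic Objective in the Plane

Take $\nu$ *sites*, each containing between one and $c_0$ users. Place them on a $\lceil\sqrt\nu\rceil\times\lceil\sqrt\nu\rceil$ grid of spacing $\log\nu$. A *labeling* is a set $S$ with exactly one user at each site.

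Let $r(I)=\log(1+8/(1+I))$. On $[0,\infty)$, we have $|r'|\le1$ and $0\le r''\le1$. For a site $e$, put

$$I_e=\sum_{e'\ne e}8\,\mathrm{dist}(e,e')^{-\alpha}=O(1/\log\nu),\qquad p_e=|r'(I_e)|.$$

For large $\nu$, we have $p_e\ge1/2$.

Let $\Theta$ be an $N\times N$ matrix that vanishes within each site and has entries at most $(2\nu\log^2\nu)^{-\alpha/2}$ in modulus. Set $A_{nz}=8$ for distinct users at the same site. For $n$ at $e$ and $z$ at $e'\ne e$, set

$$A_{nz}=8\,\mathrm{dist}(e,e')^{-\alpha}-\Theta_{nz}/p_e.\tag{11}$$

**Lemma 4.** *For large $\nu$, this is a test network. Any set can be turned into a labeling, without knowing $\Theta$ and without lowering its sum rate. Every labeling satisfies*

$$0\le NF_A(S)-\sum_er(I_e)-1_S^\top\Theta1_S\le2\|\Theta1_S\|^2.\tag{12}$$

*Proof.* All distances are at most $\sqrt{2\nu}\log\nu$, so the perturbation in (11) is at most half of the first term. The interference that a user receives from other sites, or causes at them, sums to $o(1)$. Only $O(j^2)$ users lie within $j\ge1$ grid steps of a site. These facts give Assumption 1.

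A site with $j\ge2$ active users has total rate at most $j\log(j/(j-1))\le\log4$. A site with one active user has rate $\log9-o(1)$. Keeping just one active user at a crowded site therefore raises the sum rate. So does activating a user at an empty site, since all other sites together lose only $o(1)$.

In a labeling, the active user $n$ at $e$ sees interference $I_e-(\Theta1_S)_n/p_e$. Taylor's theorem gives (12). □

### C. Encoding Set Disjointness

Alice holds $u_1,\dots,u_D\in\{0,1\}^k$, and Bob holds $v_1,\dots,v_D\in\{0,1\}^k$. They must decide whether some pair $u_i,v_i$ shares a 1. This is disjointness on $kD\ge\gamma D^2$ bits.

*The private matrices.* Let $h_1,\dots,h_D$ be the rows of the Sylvester–Hadamard matrix, and let $p=\log_2D$. Using public coins, draw a $D\times D$ matrix of $2p$-wise independent uniform signs, with rows $f_i$. For this, take one bit of each value of a random polynomial of degree less than $2p$ over the field with $D^2$ elements. A circuit of size $\tilde O(D)$ computes $f_i$ from $i$.

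With $\odot$ denoting the entrywise product, put

$$W^1=D^{-1/2}\sum_i\big(f_i\odot\mathrm{Enc}(u_i)\big)h_i^\top,$$

and define $W^2$ in the same way from the $v_i$. For an absolute constant $C_1\ge1$ and every fixed input, with probability $1-O(1/D)$,

$$\|W^j\|\le C_1\sqrt D,\qquad \max_{s,t}|W^j_{st}|\le\sqrt{32p}\qquad(j=1,2).\tag{13}$$

To see this, let $Z$ have rows $f_i\odot\mathrm{Enc}(u_i)$. Then $\|W^1\|=\|Z\|$, and the moments of degree $2p$ of $Z$ are those of independent signs. Hence $\mathbb E\operatorname{tr}(ZZ^\top)^p\le D(C\sqrt D)^{2p}$ and $\mathbb E(W^1_{st})^{2p}\le(2p)^p$. Markov's inequality gives (13).

For $x^1,y^1,x^2,y^2\in\{\pm1\}^D$, define

$$V=(y^1)^\top W^1x^1+(y^2)^\top W^2x^2.$$

Under (13), $|V|\le2C_1D^{3/2}$.

*The public circuit.* Let a circuit accept exactly the inputs of the form

$$x^1=x^2=h_i,\qquad y^1=f_i\odot\mathrm{Enc}(u),\qquad y^2=f_i\odot\mathrm{Enc}(v),$$

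where $u$ and $v$ share a 1. It reads off $i,u,v$, encodes again, and compares. Its size, counting inputs, is between $4D$ and $\tilde O(D)$. On an accepted input,

$$V=\sqrt D\,\big(\langle\mathrm{Enc}(u),\mathrm{Enc}(u_i)\rangle+\langle\mathrm{Enc}(v),\mathrm{Enc}(v_i)\rangle\big).$$

If the players' strings intersect, some accepted input has $V=2D^{3/2}$. If they are disjoint, then $(u,v)\ne(u_i,v_i)$, so every accepted input has $V\le(2-2\gamma)D^{3/2}$.

Fix $\delta>0$ with $8C_1\sqrt{5\delta}\le\gamma$. Changing at most $5\delta D$ input bits changes each of the four vectors by at most $2\sqrt{5\delta D}$ in norm. By (13), it changes $V$ by at most $\gamma D^{3/2}$.

*The sites.* Apply Fact 2 with this $\delta$, and add one always-true unary constraint for each input bit. Make one site for each constraint, with one user for each satisfying local assignment. Thus $c_0=2^q$ suffices. In a labeling, we read $x^1,y^1,x^2,y^2$ from the unary sites.

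Let $P$ be the number of occurrences of variables in constraints, so $4D\le P\le\tilde O(D)$. A labeling gives a vector $o\in\{\pm1\}^P$ of values for these occurrences. Let $\Pi$ be the orthogonal projection that averages over the occurrences of each variable. Let $t$ be the number of occurrences that disagree with the majority value of their variable, with ties broken arbitrarily. Since $1-\bar o^2\ge1-|\bar o|$ for each average $\bar o$,

$$\|\Pi o\|^2\le P-2t,\qquad\text{so}\qquad\|\Pi o\|\le\sqrt P-t/\sqrt P.\tag{14}$$

Equality holds when $t=0$.

Take $\Gamma$ from Fact 3 with $\beta=\gamma\delta D/(4C_1P)$, so that $R=\tilde O(D)$. Add $R$ sites with two users each, whose labels form a vector $\phi\in\{\pm1\}^R$. Define

$$\Psi=\phi^\top\Gamma\Pi o+\lambda V,\qquad \lambda=\frac{\delta R}{2C_1\sqrt{PD}},\qquad \Psi_0=R\sqrt P+\lambda(2-\gamma)D^{3/2}.$$

Note that $c\le\lambda\le\tilde O(1)$.

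**Lemma 5.** *Assume (13). If the strings are disjoint, every labeling has $\Psi\le\Psi_0$. If they intersect, some labeling has $\Psi\ge\Psi_0+\lambda\gamma D^{3/2}/2$.*

*Proof.* The maximum of the first term of $\Psi$ over $\phi$ is $\|\Gamma\Pi o\|_1$.

Suppose the strings are disjoint. If $t\ge\delta D$, then (14) gives

$$\Psi\le R\sqrt P-\frac{R\delta D}{\sqrt P}+2\lambda C_1D^{3/2}=R\sqrt P\le\Psi_0.$$

If $t<\delta D$, the majority assignment violates fewer than $\delta D$ constraints, which is less than half of the list in Fact 2. Its input is therefore within $4\delta D$ bits of an accepted input. The unary labels are within $5\delta D$ bits of that input. Hence $V\le(2-\gamma)D^{3/2}$, and again $\Psi\le\Psi_0$.

If the strings intersect, take a satisfying assignment with $V=2D^{3/2}$ and the best $\phi$. Then $\Psi\ge(1-\beta)R\sqrt P+2\lambda D^{3/2}$. The claim follows because $\beta R\sqrt P=\lambda\gamma D^{3/2}/2$. □

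*The network.* There are $N=\tilde O(D)$ users. Each of $\phi,o,x^j,y^j$ is a linear function of $1_S$, given by a block matrix with bounded blocks and entries in $\{0,\pm1\}$. Therefore

$$\Psi=1_S^\top(X^0+X^1+X^2)1_S,$$

where the three matrices vanish within sites, have entries $\tilde O(1)$, and have norms $\tilde O(\sqrt D)$.

The matrix $X^0$ is public. The matrix $X^1$ is known to Alice and is supported on the $4D$ users at the unary sites of $x^1,y^1$. We call these Alice's users. The same holds for $X^2$ and Bob, whose users are disjoint from hers.

Apply Lemma 4 with $\Theta=\theta(X^0+X^1+X^2)$, where $\theta=D^{-\alpha/2}\log^{-C}D$ and $C$ is large enough. Put

$$\Delta=\theta\lambda\gamma D^{3/2}/2,\qquad \Sigma=\sum_er(I_e)+\theta\Psi_0.$$

The remainder in (12) is $\tilde O(\theta^2D^2)=o(\Delta)$, because $\theta\le1/D$. By Lemma 5, the best sum rate is at most $\Sigma+o(\Delta)$ for disjoint strings and at least $\Sigma+\Delta$ for intersecting strings.

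### D. From a Scheme to a Protocol

Let $D$ be the largest power of two with $D\log^{C'}D\le\varepsilon^{-2/(\alpha-1)}$, for a sufficiently large constant $C'$. Then $N\le\varepsilon^{-2/(\alpha-1)}$ and $\varepsilon N\le\Delta/2$.

The players first announce whether (13) holds, and abort if it does not. They then simulate the scheme. Finally, each announces the total rate of his or her users under the output allocation, within $\Delta/20$. This takes $O(\log D)$ bits, and all other rates are public.

Comparing the total with $\Sigma+\Delta/4$ decides disjointness with error at most $0.1+o(1)$ on every input. By Fact 4, the transcript carries information $\Omega(D^2)$. We perform the simulation in two ways.

*Bits.* Alice knows the rows and columns of her users, so she can generate their readings and uploads privately. Bob does the same for his users. The SAS and all other users are simulated with public coins. The players exchange at most $8Db+O(\log D)$ bits, so $b\ge cD$.

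*Slots.* Make all coins of the scheme public. In each slot, the players generate and announce the readings of their users. The other readings are generated with public coins.

Given the past and the input, Alice's message is Gaussian with identity covariance. In either direction, its mean is within $2\theta\|X^1\|\sqrt N$ of the public vector obtained by setting $X^1=0$. Its relative entropy from that public Gaussian law is thus $\tilde O(D^{2-\alpha})$. The same holds for Bob. By the chain rule,

$$cD^2\le T\cdot\tilde O(D^{2-\alpha})+O(\log D).$$

Hence $T\ge D^\alpha/\log^CD$.

To keep these messages finite, the players round them to a sufficiently fine and large finite grid, and add public uniform noise within a grid cell before continuing. Only finitely many Gaussian laws occur, so this changes the error probability by an arbitrarily small amount. By data processing, the relative entropy bounds still hold.

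Substituting the value of $D$ proves both bounds. □

## Appendix C
## Proof of Theorem 3

Let $N=4D$. Take two groups of $D$ sites, each site with two users labeled $\pm1$. A labeling consists of $y\in\{\pm1\}^D$ for the first group and $x\in\{\pm1\}^D$ for the second.

Draw a uniform sign vector $u$ and an independent standard Gaussian vector $v$, both in $\mathbb R^D$. Put $\theta=D^{-\alpha/2}(\log D)^{-\alpha-3}$. For site $i$ in the first group and site $j$ in the second, set

$$\Theta_{(i,s),(j,s')}=\theta ss'u_iv_j,$$

and set all other entries to zero. A labeling then has $1_S^\top\Theta1_S=\theta\langle u,y\rangle\langle v,x\rangle$. Equations (3) and (11) define the readings for every $v$, so the scheme can be run for every $v$.

With probability $1-o(1)$, we have $\|v\|_\infty\le\log D$ and $\|v\|_1\ge D/2$. On this event Lemma 4 applies. The remainder in (12) is at most $4\theta^2D^3\log^2D=o(\theta D^2)$, and the best labeling has quadratic value at least $\theta D^2/2$.

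Convert the scheme's output into a labeling $(y,x)$ by Lemma 4. Since $\varepsilon N\le\theta D^2/8$, we have $|\langle v,x\rangle|\ge D/4$ with probability at least $0.8$.

For each fixed $x$, we have $\mathbb E\exp(\langle v,x\rangle^2/(4D))=\sqrt2$. The variational formula for relative entropy therefore gives

$$I(v;x)\ge\frac{\mathbb E\langle v,x\rangle^2}{4D}-1\ge\frac D{80}-1.\tag{15}$$

We now bound the information from above. Since $u$ and the scheme's coins are independent of $v$, it suffices to bound the information in the readings conditionally on them. Each slot then reveals a known vector plus $Zv$ plus standard Gaussian noise, where $Z$ is determined by the past. The posterior of $v$ stays Gaussian, with covariance at most the identity. The slot thus contributes information at most $\frac12\mathbb E\|Z\|_F^2$.

A downlink slot has $\|Z\|_F^2\le8\theta^2D^2$, however it was chosen. An uplink slot has

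$$\|Z\|_F^2\le2D\theta^2\Big(\sum_iu_it_i/p_i\Big)^2,$$

where $t_i\in\{0,\pm1\}$ is the sum of the active labels at site $i$ of the first group. If the set was chosen before training, $t$ is independent of $u$, and the expectation is again at most $8\theta^2D^2$.

There are at most $T$ slots of each kind, so $I(v;x)\le8\theta^2D^2T$. Together with (15), this gives $T\ge c/(\theta^2D)\ge N^{\alpha-1}$ for large $N$. □

## REFERENCES

[1] H.-H. Chang, Y. Song, T. T. Doan, and L. Liu, "Federated multi-agent deep reinforcement learning (Fed-MADRL) for dynamic spectrum access," *IEEE Trans. Wireless Commun.*, 2023.

[2] O. Naparstek and K. Cohen, "Deep multi-user reinforcement learning for distributed dynamic spectrum access," *IEEE Trans. Wireless Commun.*, vol. 18, no. 1, 2019.

[3] T. Baziza Paz, Y. Cohen, and K. Cohen, "Federated agentic AI for interference-aware adaptive spectrum coordination," arXiv:2610.39680, 2026.

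[4] A. Farajzadeh and M. Erol-Kantarci, "FedCritic: Serverless federated critic learning-based resource allocation for multi-cell OFDMA in 6G," arXiv:2605.21418, 2026.

[5] N. Xiong and A. Singh, "Cooperative multi-agent RL with communication constraints," arXiv:2601.12518, 2026.

[6] J. Yang, S. C. Draper, and R. Nowak, "Learning the interference graph of a wireless network," arXiv:1208.0562, 2012.

[7] A. Agarwal, A. Agarwal, L. Masoero, and J. Whitehouse, "Multi-armed bandits with network interference," arXiv:2405.18621, 2024.

[8] X. Wang, H. Bastani, O. Bastani, and Z. Ren, "Learning to target with network interference," arXiv:2605.27794, 2026.

[9] A. Gleich, E. Laber, and A. Volfovsky, "Adaptive policy learning under unknown network interference," arXiv:2605.11191, 2026.

[10] K. J. Ahn, S. Guha, and A. McGregor, "Graph sketches: Sparsification, spanners, and subgraphs," in *Proc. PODS*, 2012.

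[11] N. Amsel *et al.*, "Query efficient structured matrix learning," arXiv:2507.19290, 2025.

[12] C. Musco and I. Ramesh, "Nearly instance optimal sparse matrix approximation from matrix-vector products," arXiv:2606.12179, 2026.

[13] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. P. Woodruff, and Q. Zhang, "On sketching quadratic forms," in *Proc. ITCS*, 2016.

[14] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[15] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Inf. Comput.*, vol. 132, 1997.

[16] A. Gupta, A. Roth, and J. Ullman, "Iterative constructions and private data release," in *Proc. TCC*, 2012.

[17] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," in *Adv. Neural Inf. Processing Syst.*, 2014.

[18] K. Gomadam, V. R. Cadambe, and S. A. Jafar, "A distributed numerical approach to interference alignment and applications to wireless interference networks," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

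[19] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.*, vol. 35, 2006.

[20] A. Abboud, A. Rubinstein, and R. Williams, "Distributed PCP theorems for hardness of approximation in P," in *Proc. FOCS*, 2017.

[21] T. C. Aysal, M. J. Coates, and M. G. Rabbat, "Distributed average consensus with dithered quantization," *IEEE Trans. Signal Processing*, vol. 56, 2008.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[23] D. A. Spielman, "Linear-time encodable and decodable error-correcting codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[24] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Comput.*, vol. 38, 2008.

[25] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[26] T. Mie, "Short PCPPs verifiable in polylogarithmic time with O(1) queries," *Ann. Math. Artif. Intell.*, vol. 56, 2009.

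[27] T. Figiel, J. Lindenstrauss, and V. D. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Math.*, vol. 139, 1977.

[28] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.
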